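# Stationary MMD Points Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimising a maximum mean discrepancy (MMD) produces point sets at which its gradient vanishes, and these are known to integrate certain functions unusually well. We determine what such sets look like for the Gaussian kernel on $\mathbb R^d$. Our first result is that they *collapse*. For a generic sub-Gaussian target in any dimension, the $n$ particles of every stationary set occupy only $O((\log n)^d)$ distinct locations, apart from geometrically sparse outliers. This order is sharp. For almost every Gaussian mixture with at least $d$ components, minimum MMD points have $\Theta((\log n)^d)$ distinct locations, and they form a weighted cubature rule whose size is optimal up to a constant factor. Our second result identifies the price. For every target with Gaussian tails, every stationary set lies at Wasserstein distance at least $c/\log n$ from the target, whereas independent samples converge polynomially. The same lower bound holds in the long run for MMD gradient descent.

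## 1 Introduction

We consider the approximation of a probability distribution $\mu$ on $\mathbb R^d$ by the empirical measure $\mu_n=\frac1n\sum_{i=1}^n\delta_{x_i}$ of $n$ particles, for use in numerical integration. A popular criterion for placing the particles is

$$\mathrm{MMD}^2(\mu,\mu_n)=\iint k(x,y)\,\mathrm d(\mu-\mu_n)(x)\,\mathrm d(\mu-\mu_n)(y),$$

the squared worst-case integration error over the unit ball of the reproducing kernel Hilbert space $\mathcal H$ of $k$. Throughout, $k(x,y)=e^{-|x-y|^2/2}$. Any other fixed lengthscale reduces to this one by rescaling.

Since this objective is not convex, Chen et al. (2026) proposed to study its *stationary* points. They showed that a stationary set integrates exactly the space $\mathcal F_n$ spanned by $1$ and the $nd$ functions $\partial_\ell k(x_i,\cdot)$. They deduced that, if the MMD tends to zero, the error for a fixed integrand in $\mathcal H$ is $o(\mathrm{MMD})$. Their argument uses only that the particles eventually become dense, and it leaves open how fast $\mathcal F_n$ grows. This leads to the question:

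*"What do stationary MMD points look like, and for which integration problems are they good?"*

**Our Contributions:** We call the distinct locations of the particles their *sites*. Our first main result is that

$$\#\{\text{sites in the ball of radius }\rho\}\le C\big((\log n)^d+\log\rho\big)\tag{1}$$

for every stationary set. This holds for any sub-Gaussian target after almost every perturbation from an explicit finite-dimensional family, however small the perturbation (Theorem 3.4). Neither convergence nor stability is assumed. A companion result covers almost every Gaussian mixture with at least $d$ components (Theorem 3.5), the kind of target used as the main benchmark by Chen et al.

For minimum MMD points the number of sites $m_n$ satisfies (Corollary 4.2)

$$m_n\asymp(\log n)^d,\qquad \log\frac1{\mathrm{MMD}(\mu,\mu_n)}\asymp m_n^{1/d}.$$

No cubature rule, even with free weights, has a better exponent. Thus the particles pile up to simulate weights, and $\mathcal F_n$ has only polylogarithmic dimension.

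Our second main result needs no genericity. For every target with Gaussian tails, all stationary or nearly stationary sets satisfy

$$W_1(\mu,\mu_n)\ge c/\log n\tag{2}$$

(Theorem 4.3). Along every sequence of stationary sets there is a fixed $C^\infty$ compactly supported integrand whose error is not $O(n^{-\varepsilon})$ for any $\varepsilon>0$. The bound (2) extends to the noisy particle descent used to compute stationary points (Corollary 5.1).

## 2 Related Work

**Minimum and Stationary MMD Points:** Xu et al. (2022) proved that minimum MMD points achieve error $n^{-1}$ up to logarithms for smooth kernels and light tails. Kernel thinning attains comparable rates by selecting from a candidate set (Dwivedi and Mackey, 2021). These results concern the value of the MMD and not the geometry of the particles. The closest geometric work is Logarajah et al. (2026). They use zero counting to bound the number of atoms of stationary *weighted* measures with MMD above a given level, for compactly supported targets in one dimension. For non-smooth energy kernels, Rosenzweig et al. (2026) prove convergence to collision-free critical sets.

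**Coalescence of Nodes:** Korevaar and Meyers (1993) showed that the nodes of certain optimal equal-weight rules on $[-1,1]$ coalesce massively. Atomic equilibria are also known for interaction energies with weak repulsion (Fellner and Raoul, 2010; Carrillo et al., 2017).

**Self-Regularisation:** Polyanskiy and Wu (2020) used Jensen's formula to show that the nonparametric maximum likelihood estimator of a Gaussian mixture on the line has $O(\log n)$ atoms. Han et al. (2026) treat all dimensions, and Jiang (2026) treats randomly reweighted likelihoods. From this literature we borrow the idea of counting atoms as complex zeros of a gradient. Those results concern the optimiser of a convex problem with random data, while ours hold simultaneously for all stationary points of a non-convex problem.

**Counting Zeros:** When $d\ge2$, the growth of an entire map does not bound its number of zeros (Cornalba and Shiffman, 1972). Buhovsky et al. (2024, Theorem 1.7) obtain a bound, by Taylor approximation and Bézout's theorem, when the map is bounded below on a sphere. This is the tool used by Han et al. It does not apply directly here, because every sphere meets directions in which the unknown particles can cancel the target. We combine their approximation argument with a plurisubharmonic cut-off, a device from the theory of Monge–Ampère operators with unbounded potentials (Demailly, 2012, §III.4).

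To our knowledge, neither (1) nor (2) was previously known, and for $d\ge2$ no bound on the number of sites improved on $n$.

## 3 Collapse of Stationary MMD Points

**Set-Up and Notation:** Let $|\cdot|$ be the Euclidean norm, and let $B_R\subset\mathbb R^d$ and $\mathbb B_R\subset\mathbb C^d$ be closed balls about the origin. The product $z\cdot y=\sum_iz_iy_i$ is bilinear. Constants $c,C>0$ may change from line to line and may depend on $d$ and $\mu$, but never on $n\ge2$ or on the particles.

For a signed measure $\sigma$ of total variation $\|\sigma\|$, put $k\sigma=\int k(\cdot,y)\,\mathrm d\sigma(y)$. The *witness* is $w=k\mu_n-k\mu$. Since $\nabla_{x_i}\mathrm{MMD}^2=\frac2n\nabla w(x_i)$, a set is *stationary* exactly when $\nabla w(x_i)=0$ for all $i$.

**Assumption 1** (Sub-Gaussian tails). $\int e^{a_1|y|^2}\mathrm d\mu(y)<\infty$ for some $a_1>0$.

The derivatives of $k$ of order at most two are bounded by $Ce^{-|x-y|^2/4}$. With $a=a_1/(1+4a_1)$, Assumption 1 therefore gives

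$$k\mu(x)+|\nabla k\mu(x)|+\|\nabla^2k\mu(x)\|\le Ce^{-a|x|^2}.\tag{3}$$

The sites of a stationary set are zeros of the entire map $F_{\mu-\mu_n}$, where

$$F_\sigma(z):=e^{z\cdot z/2}\,\nabla k\sigma(z)=\int(y-z)\,e^{z\cdot y-|y|^2/2}\,\mathrm d\sigma(y).$$

Bounding the integrand by $(|y|+|z|)e^{|z||y|-|y|^2/2}$ gives

$$|F_\sigma(z)|\le\|\sigma\|\times\begin{cases}2e^{|z|^2}&\text{always},\\ (R+|z|)e^{R|z|}&\text{if }\operatorname{supp}\sigma\subset B_R,\\ 2&\text{if }\operatorname{supp}\sigma\subset\{|y|\ge4|z|\}.\end{cases}\tag{4}$$

For a weighted Gaussian $\sigma=\pi\,\mathcal N(\bar x,\Sigma)$, direct computation gives

$$F_\sigma=(\nabla q-z)e^q,\qquad q(z)=\tfrac12z^\top Az+b\cdot z+b_0,\qquad A=I-(I+\Sigma)^{-1}.\tag{5}$$

The map $(\pi,\bar x,\Sigma)\mapsto(b_0,b,A)$ is a diffeomorphism onto $\mathbb R\times\mathbb R^d\times\{0\prec A\prec I\}$.

The proof rests on the contrast between (4) and (5). Particles in a ball contribute a linear exponent, however many there are, while a Gaussian contributes a quadratic one. Where $\operatorname{Re}q$ is large, the particles are negligible. We will show that information in this region alone controls the number of zeros near the origin.

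Call real quadratic polynomials $q_1,\dots,q_d$ *admissible* if their leading forms have no common zero in $\mathbb C^d\setminus\{0\}$. Then there is $\kappa\ge1$, which can be chosen locally uniformly in the coefficients, such that for all large $T$

$$\mathbb B_{\sqrt T/\kappa}\subset\{\max_j|q_j|<T\},\qquad\{\max_j|q_j|\le8^dT\}\subset\mathbb B_{\kappa\sqrt T/2}.\tag{6}$$

Put $M(z)=\max_j\operatorname{Re}q_j(z)$. An entire map $G:\mathbb C^d\to\mathbb C^d$ is *$T$-degenerate* if, for **every** $t\in[T,2T]$, there is $z\in\mathbb B_{\kappa\sqrt T}$ with $M(z)=t$ and $|G(z)|\le e^{T/2}$. The next three propositions are proved in Appendix A.

**Proposition 3.1** (Counting zeros). *Fix admissible $q_1,\dots,q_d$ and $C_0>0$, and let $T$ be large. Let $F,G$ be entire maps with $|F(z)|\le C_0e^{|z|^2}$ everywhere and $|F-G|\le e^{T/2}-1$ on $\mathbb B_{\kappa\sqrt T}$. If $G$ is not $T$-degenerate, then $F$ has at most $CT^d$ zeros in $\mathbb B_{\sqrt T/\kappa}$, where $C=C(d,\kappa,C_0)$.*

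We next describe the perturbations. Fix any $s>0$ and put

$$\Sigma_j=s(I+e_je_j^\top),\qquad\mathcal N_j=\mathcal N(0,\Sigma_j),\qquad\Gamma_j=(I+\Sigma_j)^{-1}.$$

The forms $q_j=\frac12z^\top(I-\Gamma_j)z$ equal $c_1\,z\cdot z+c_2z_j^2$ with $c_1,c_2>0$. They are admissible: if all vanish, summing gives $z\cdot z=0$, and then $z=0$.

For a polynomial $p_j$ of degree at most $N$, we have $k(p_j\mathcal N_j)(x)=P_j(x)e^{-x^\top\Gamma_jx/2}$ with $\deg P_j\le N$. The linear map $p_j\mapsto P_j$ is injective, hence bijective. For $P=(P_1,\dots,P_d)$,

$$F_{\sum_jp_j\mathcal N_j}=G_P:=\sum_{j=1}^d\big(\nabla P_j-P_j\,\Gamma_jz\big)e^{q_j}.\tag{7}$$

**Proposition 3.2** (Degeneracy is rare).

*(a) Take the $q_j$ of (7). Fix $L\in\mathbb N$, $C_0>0$ and a ball $\Theta$ in the space of $d$-tuples of real polynomials of degree at most $14L$. There is $C$ such that, for all large $T$, every entire $H$ with $|H(z)|\le C_0e^{|z|^2}$ satisfies*

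$$\mathrm{Leb}\{P\in\Theta:\ H+G_P\text{ is }T\text{-degenerate}\}\le T^Ce^{-LT/2}.$$

*(b) Fix a finite measure $\mu_0$. Almost every tuple $q_1,\dots,q_d$ of the form (5) is admissible and has the property that $F_{\mu_0}+\sum_j(\nabla q_j-z)e^{q_j}$ is $T$-degenerate for only finitely many integers $T$.*

It remains to control particles far from the origin.

**Proposition 3.3** (Outliers). *Under Assumption 1, there are $R_n=C\sqrt{\log n}$ and $\theta\in(0,1)$, with $\theta$ depending only on $a_1$, such that the following hold.*

*(a) In a stationary set, if $|x_i|\ge R_n$ and $x_j\ne x_i$, then $|x_i-x_j|\ge\theta|x_i|$. Hence each annulus $\{\rho\le|x|\le2\rho\}$ with $\rho\ge R_n$ contains at most $(5/\theta)^d$ sites.*

*(b) In any set, a particle outside $B_{R_n}$ can be moved into $B_{R_n}$ so that $\mathrm{MMD}^2$ decreases by at least $1/(n^2\operatorname{vol}B_{R_n})$. In particular, minimum MMD points exist and lie in $B_{R_n}$.*

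We can now state the main theorem. Its notion of genericity is in the spirit of prevalence (Hunt et al., 1992). Non-negative polynomials of degree at most an even number $N$ form a cone with non-empty interior, so the perturbation may be arbitrarily small.

**Theorem 3.4** (Collapse of all stationary sets). *Let $\mu_0$ satisfy Assumption 1. There is an even integer $N=N(d,a_1,s)$ such that, for Lebesgue-almost every tuple $p_1,\dots,p_d$ of non-negative polynomials of degree at most $N$, the target*

$$\mu\propto\mu_0+\sum_{j=1}^dp_j\mathcal N_j$$

*has the following property. There is $C$ such that, for all $n\ge2$ and $\rho\ge1$, every stationary set of $n$ particles has at most $C((\log n)^d+\log\rho)$ sites in $B_\rho$.*

*Proof.* Decrease $a_1$ below $1/(4s)$. All the targets considered then satisfy Assumption 1 with the same $a_1$, and so share the same $\theta$. Put

$$J=\lceil(5/\theta)^d\rceil\,\lceil\log_2(32\kappa^2)\rceil,$$

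choose an integer $L>6\kappa^2(d+1)J$, and let $N=14L$. It suffices to treat $P$ in a fixed ball $\Theta$. On this ball the normalising constant $Z$ of $\mu$ is at most some $Z_0$.

Consider the measures of mass at most $Z_0$ with at most $J$ atoms, all in $B_{4\kappa\sqrt T}$. Round their weights and coordinates towards zero to multiples of $e^{-2\kappa^2T}$. For large $T$ this gives a set $\mathcal S_T$ of at most $e^{3\kappa^2(d+1)JT}$ measures. The integrand defining $F_\sigma$ and its $y$-derivative are bounded by $Ce^{|z|^2}$. Rounding therefore changes $F_\sigma$ by at most $1$ on $\mathbb B_{\kappa\sqrt T}$.

Apply Proposition 3.2(a) to each $H=F_{\mu_0-\sigma}$ with $\sigma\in\mathcal S_T$. By the choice of $L$, the union bound is summable over integers $T$. By the Borel–Cantelli lemma, almost every $P$ has the following property: for all large integers $T$, none of the maps $F_{\mu_0-\sigma}+G_P$ with $\sigma\in\mathcal S_T$ is $T$-degenerate.

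Fix such a $P$ and a stationary set. Take $T=\lceil C\log n\rceil$, with $C$ so large that this property applies and $R:=\sqrt T/(8\kappa)\ge R_n$. Split

$$Z\mu_n=\sigma_1+\sigma_2+\sigma_3$$

into its parts in $B_R$, in $B_{4\kappa\sqrt T}\setminus B_R$, and outside $B_{4\kappa\sqrt T}$. By Proposition 3.3(a), $\sigma_2$ has at most $J$ atoms. Let $\sigma\in\mathcal S_T$ be its rounding. By (4), on $\mathbb B_{\kappa\sqrt T}$,

$$\big|ZF_{\mu-\mu_n}-(F_{\mu_0-\sigma}+G_P)\big|\le2Z_0\kappa\sqrt T\,e^{T/8}+1+2Z_0\le e^{T/2}-1.$$

Proposition 3.1 shows that there are at most $CT^d$ sites in $B_R$. By Proposition 3.3(a), each further dyadic annulus contains a bounded number of sites. ∎

For particles in a ball, ordinary Gaussian components are enough.

**Theorem 3.5** (Collapse for Gaussian mixtures). *Let $\mu_0$ be any finite measure, possibly zero. For almost all weights, means and covariances, the target*

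$$\mu\propto\mu_0+\sum_{j=1}^d\pi_j\mathcal N(\bar x_j,\Sigma_j)$$

*has the following property. There is $C$ such that, for all $R\ge1$ and all $n$, every stationary set contained in $B_R$ has at most $CR^{2d}$ sites. In particular, this holds for almost every mixture of $K\ge d$ Gaussians.*

*Proof.* Let $Z$ be the normalising constant. By (5) and Proposition 3.2(b), for almost all parameters $G=ZF_\mu$ is not $T$-degenerate for any large integer $T$. Take $T=\lceil CR^2\rceil$ with $C\ge64\kappa^2$ large. By (4), $|ZF_{\mu_n}|\le e^{T/2}-1$ on $\mathbb B_{\kappa\sqrt T}$, so Proposition 3.1 applies to $F=ZF_{\mu-\mu_n}$.

For the last claim, put $K-d$ components into $\mu_0$ and use Fubini's theorem. The exceptional sets in the proof of Proposition 3.2(b) are jointly Borel in all the parameters. ∎

**Remark 3.6** (Genericity is needed). Let $d\ge2$ and $\mu=\mathcal N(0,\tau^2I)$ with $\Lambda:=(1+\tau^2)^{-d/2}\in(\frac12,1)$. For a centred regular $n$-gon of radius $r$, the objective is, up to a constant,

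$$E(r)=\iint k\,\mathrm d\mu_n\mathrm d\mu_n-2\Lambda e^{-r^2/(2+2\tau^2)}.$$

We have $E(0)<0$ and $E(r)=E(0)-(1-\frac{\Lambda}{1+\tau^2})r^2+O(r^4)$. Also $E(r)>E(0)$ beyond a radius that does not depend on $n$. The minimising polygon is stationary by symmetry, and it has $n$ sites in a fixed ball.

## 4 Numerical Integration with Collapsed Points

This section gives first the benefit of collapse and then its cost.

**Assumption 2** (Gaussian lower bound). $\mu\ge c\,e^{-a_2|x|^2}\mathrm dx$ for some $c,a_2>0$.

Assumptions 1 and 2 hold for every finite mixture of non-degenerate Gaussians. Assumption 2 holds for the targets of Theorem 3.5. It also holds in Theorem 3.4 after discarding a null set, since a polynomial in the interior of the non-negative cone is bounded below by a positive constant.

**Proposition 4.1** (Lower bound for weighted rules). *Under Assumption 2, every signed measure $\nu$ with $m\ge1$ atoms satisfies $\mathrm{MMD}(\mu,\nu)\ge\exp(-Cm^{1/d})$.*

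The proof, in Appendix A.4, uses the classical device of a squared polynomial vanishing at the nodes. See Karvonen et al. (2021) for related bounds.

**Corollary 4.2** (Sharpness and optimality). *Let $\mu$ be a target from Theorem 3.4 or 3.5 that satisfies Assumptions 1 and 2. Fix $\alpha>0$. Consider stationary sets contained in $B_{R_n}$ with $\mathrm{MMD}(\mu,\mu_n)\le n^{-\alpha}$. Minimum MMD points are an example, with $\alpha=\frac12$. The number of sites $m_n$ satisfies*

$$c(\log n)^d\le m_n\le C(\log n)^d,\qquad e^{-Cm_n^{1/d}}\le\mathrm{MMD}(\mu,\mu_n)\le e^{-cm_n^{1/d}}.$$

*Any cubature rule with arbitrary real weights and no larger MMD has at least $c\,m_n$ nodes.*

*Proof.* Minimum MMD points lie in $B_{R_n}$ by Proposition 3.3(b). They have $\mathrm{MMD}^2\le1/n$, because independent samples achieve this in expectation.

The upper bound on $m_n$ is Theorem 3.4 or 3.5, and it gives $n^{-\alpha}\le\exp(-cm_n^{1/d})$. By Proposition 4.1, every rule with MMD at most $n^{-\alpha}$ has at least $c(\log n)^d$ nodes. The remaining claims follow. ∎

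The cost appears for integrands outside $\mathcal H$, and it is paid for every target satisfying our two assumptions.

**Theorem 4.3** (Logarithmic barrier). *Suppose Assumptions 1 and 2 hold. There are $c,C$ such that the following holds for all large $n$. If*

$$\frac1n\sum_{i=1}^n|\nabla w(x_i)|\le n^{-C\log\log n},\tag{8}$$

*and in particular if the set is stationary, then there is $f\in C^\infty$ supported in $B_1$ with*

$$\int f\,\mathrm d(\mu-\mu_n)\ge c,\qquad\|f\|_{C^r}\le C_r(\log n)^r\quad(r=0,1,\dots).$$

*Consequently $W_1(\mu,\mu_n)\ge c/\log n$.*

The proof is in Appendix A.5. Particles of mass $1/n$ cannot reproduce the tails of $\mu$, so $|\nabla w|\ge n^{-C}$ somewhere. This forces $\nabla w$ to behave like a polynomial of degree $O(\log n)$, whose zero set leaves gaps of width $c/\log n$.

**Corollary 4.4** (A fixed smooth integrand). *Under Assumptions 1 and 2, for every sequence of stationary sets there is $f\in C^\infty$ supported in $B_1$ such that $\limsup_nn^\varepsilon|\int f\,\mathrm d(\mu-\mu_n)|=\infty$ for all $\varepsilon>0$.*

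*Proof.* Consider the functionals $f\mapsto e^{\sqrt{\log n}}\int f\,\mathrm d(\mu-\mu_n)$ on the Fréchet space of smooth functions supported in $B_1$. If they were pointwise bounded, the Banach–Steinhaus theorem would bound all of them by $C\|f\|_{C^r}$ for a single $r$. This contradicts Theorem 4.3. Any $f$ at which they are unbounded has the stated property. ∎

**Remark 4.5** (The rate is logarithmic). Suppose $\mathrm{MMD}\le n^{-\alpha}$, and let $f$ be supported in $B_1$ with $\|f\|_{C^r}\le1$. A smooth frequency cut-off at level $\lambda$ approximates $f$ uniformly within $C\lambda^{-r}$ and has $\mathcal H$-norm at most $Ce^{\lambda^2/4}$. Take $\lambda^2=2\alpha\log n$. The worst-case error of such stationary sets over these $f$ thus lies between $c(\log n)^{-r}$ and $C(\log n)^{-r/2}$.

## 5 Computing Stationary MMD Points

Chen et al. (2026), following Arbel et al. (2019), compute stationary sets by noisy particle descent,

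$$x_i^{(t+1)}=x_i^{(t)}-\gamma\,\nabla w_t\big(x_i^{(t)}+\beta_tu_i^{(t)}\big).\tag{9}$$

Here $w_t$ is the current witness and the $u_i^{(t)}$ are independent standard Gaussian vectors. Write $\mu_n^{(t)}$ for the empirical measure at iteration $t$.

**Corollary 5.1.** *Suppose Assumptions 1 and 2 hold, $n$ is large, $0<\gamma\le\frac13$ and $\beta_t\to0$. From any initialisation, almost surely, $W_1(\mu,\mu_n^{(t)})\ge c/\log n$ for a set of iterations $t$ of asymptotic density one.*

*Proof.* Let $\mathcal E=\frac12\mathrm{MMD}^2\le1$. We have $\|\nabla^2w\|\le2$ and $\|k(x,\cdot)-k(y,\cdot)\|_{\mathcal H}\le|x-y|$. Displacing each $x_i$ by $v_i$ therefore increases $\mathcal E$ by at most

$$\frac1n\sum_i\Big(\nabla w(x_i)\cdot v_i+\tfrac32|v_i|^2\Big).$$

In (9), $v_i=-\gamma(\nabla w_t(x_i)+\eta_i)$ with $|\eta_i|\le2\beta_t|u_i^{(t)}|$. Since $\gamma\le\frac13$,

$$\mathcal E_{t+1}-\mathcal E_t\le-\frac\gamma{2n}\sum_i|\nabla w_t(x_i^{(t)})|^2+\frac{2\gamma\beta_t^2}n\sum_i|u_i^{(t)}|^2.\tag{10}$$

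Sum over $t$ and use the strong law of large numbers. The time average of $\frac1n\sum_i|\nabla w_t(x_i^{(t)})|^2$ tends to zero almost surely. Hence (8) holds on a set of iterations of density one. ∎

Started from independent samples, descent thus eventually turns a polynomially small Wasserstein error into one of order at least $1/\log n$.

**Remark 5.2** (Reaching the optimal rules). Start from any set with $\mathrm{MMD}\le n^{-\alpha}$ and run (9) without noise. Whenever a particle lies outside $B_{R_n}$, relocate it as in Proposition 3.3(b). The MMD never increases, so only finitely many relocations occur. By (10), every limit point is a stationary set satisfying the hypotheses of Corollary 4.2. Global optimisation is therefore not needed.

## 6 Discussion

For the Gaussian kernel, stationarity has two sides. Accurate stationary sets are generically weighted cubature rules of optimal size, so polynomial accuracy in $\mathcal H$ costs only $(\log n)^d$ distinct evaluations of the integrand. At the same time, they lack the robustness to misspecified integrands that is a common reason for choosing equal weights.

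The results are asymptotic for fixed dimension and lengthscale, and the constants are not explicit. Two questions remain open. The first is the exact Wasserstein rate of minimum MMD points. The second is their number of sites for symmetric targets such as the standard Gaussian in $d\ge2$, to which Theorem 4.3 applies but Theorems 3.4 and 3.5 do not.

## Appendix A: Proof of Theoretical Results

We use the following standard facts (see Chirka, 1989; Demailly, 2012), writing "psh" for plurisubharmonic.

- An irreducible analytic subset of $\mathbb C^d$ of positive dimension is unbounded. A psh function that attains its maximum over such a set is constant on it.
- Near an isolated point of a fibre, a holomorphic map $\mathbb C^d\to\mathbb C^d$ is a finite branched covering.
- (Bézout) A polynomial map $\mathbb C^d\to\mathbb C^d$ of degree at most $D$ takes almost every value at most $D^d$ times.
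- (Lelong) A closed $d$-dimensional complex submanifold of $\mathbb C^{2d}$ has volume at least $c_d\epsilon^{2d}$ in any $\epsilon$-ball centred on it.
- (Cauchy) If $|F|\le K$ on $\mathbb B_{\lambda r}$ with $\lambda\ge2$, then the Taylor polynomial of degree $D$ approximates $F$ within $\lambda^{-D}K$ on $\mathbb B_r$.

### A.1 Proof of Proposition 3.1

Put $\rho=\kappa\sqrt T$ and $U=\{|F|<1\}$. Since $G$ is not $T$-degenerate, there is $t\in[T,2T]$ such that $\{M=t\}\cap\mathbb B_\rho$ is disjoint from $U$.

*Step 1: a cut-off.* Define

$$\chi=\Big(d\log5-\sum_{j=1}^d\log|3-q_j/T|\Big)_+\ \text{ on }\{M\le t\},\qquad\chi=0\ \text{ elsewhere}.$$

On $\{M\le t\}$ we have $|3-q_j/T|\ge1$. Thus $0\le\chi\le d\log5$, and $\chi$ is psh on $\{M<t\}$, being the positive part of a pluriharmonic function.

Where $\chi>0$, each $|q_j|\le(5^d+3)T\le8^dT$. By (6), $\chi$ vanishes outside $\mathbb B_{\rho/2}$. Hence $\chi$ is continuous and psh off $\{M=t\}\cap\mathbb B_\rho$, and in particular on $U$. Again by (6), $\chi\ge d\log\frac54$ on $\mathbb B_{\sqrt T/\kappa}$.

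*Step 2: summing over fibres.* Let $|\zeta|<1$. Any point of $F^{-1}(\zeta)$ at which $\chi>0$ is isolated in this fibre. Otherwise it would lie on an irreducible component of positive dimension. On that component $\chi$ would attain a positive maximum and hence be constant, although the component is unbounded.

Let $\eta=\frac d2\log\frac54$ and, counting multiplicities, set

$$S(\zeta)=\sum_{z\in F^{-1}(\zeta),\ \chi(z)>\eta}(\chi(z)-\eta).$$

For $r<1$ the set $\{\chi\ge\eta,\ |F|\le r\}$ is compact. A fibre over $\zeta_0$ therefore has finitely many points with $\chi\ge\eta$. Choose disjoint neighbourhoods of them on which $F$ is a finite branched covering. By compactness, these neighbourhoods contain all such points of the fibres over $\zeta$ near $\zeta_0$.

Thus $S$ is locally a finite sum of traces of the continuous psh function $(\chi-\eta)_+$. It is continuous, and it is psh off a proper analytic set, so it is psh. The sub-mean inequality and the area formula give

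$$\eta\cdot\#\big(F^{-1}(0)\cap\mathbb B_{\sqrt T/\kappa}\big)\le S(0)\le C\int_{\mathbb B_{1/2}}S\le C\int_{\mathbb B_\rho\cap\{|F|\le1/2\}}|\det DF|^2.$$

*Step 3: Bézout.* We have $|F|\le e^{CT}$ on $\mathbb B_{4\rho}$. The Taylor polynomial $Q$ of degree $D$ satisfies $|F-Q|\le2^{-D}e^{CT}$ on $\mathbb B_{2\rho}$. By Cauchy's estimates for derivatives, a suitable $D\le C'T$ ensures that $|F-Q|\le\frac12$ and $|\det DF-\det DQ|\le\rho^{-d}$ on $\mathbb B_\rho$. The last integral is then at most

$$C+2\int_{\{|Q|\le1\}}|\det DQ|^2\le CD^d,$$

by the area formula and Bézout's theorem. ∎

### A.2 Proof of Proposition 3.2

Throughout, $T$ is large, $\epsilon=e^{-T/2}$, and $z=x+iy$. Constants are independent of $T$ and of $H$.

**The graph of $H$.** Let $H$ be entire with $|H(z)|\le C_0e^{|z|^2}$. Choose a polynomial map $\tilde H$ of degree at most $CT$ with $|H-\tilde H|\le1$ on $\mathbb B_{\kappa\sqrt T}$. Let $\lambda$ be the $2d$-dimensional volume measure on the graph

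$$V=\{(z,e^{-T}\tilde H(z)):z\in\mathbb C^d\}\subset\mathbb C^{2d}.$$

Write $\xi=(z,h)$ for points of $\mathbb C^{2d}$. For each fixed $C_1$,

$$\int_{|\xi|\le T^{C_1}}(\epsilon+|\operatorname{Im}\xi|)^{-d}\,\mathrm d\lambda(\xi)\le T^C.\tag{11}$$

To see this, note that by the Cauchy–Binet formula the volume element of $V$ is $\sum_I|\det D\phi_I|^2$, where $\phi_I$ ranges over the choices of $d$ of the $2d$ coordinate functions. Each $\phi_I$ is a polynomial map of degree at most $CT$. By Bézout's theorem, the integral is at most

$$CT^d\int_{\zeta\in\mathbb C^d,\,|\zeta|\le T^{C_1}}(\epsilon+|\operatorname{Im}\zeta|)^{-d}\le T^C\log(1/\epsilon),$$

which proves (11).

**Proof of (a).** Put $\Phi_P=e^{-T}G_P$. For $\ell=1,\dots,L$ define the layers

$$\Omega_\ell=\{z\in\mathbb B_{2\kappa\sqrt T}:\ T+4\ell-3\le M(z)\le T+4\ell\}.$$

On these layers $|e^{q_j-T}|\le e^{4L}$. All polynomials in (7) have real coefficients, so for $P\in\Theta$ and $z\in\Omega_\ell$,

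$$|\Phi_P(z)|+\|D\Phi_P(z)\|\le T^C,\qquad|\operatorname{Im}\Phi_P(z)|\le T^C|y|.\tag{12}$$

For a sufficiently large constant $C_2$, let

$$E_\ell(P)=\{(z,h):\ z\in\Omega_\ell,\ |h+\Phi_P(z)|\le T^{C_2}\epsilon\}.$$

*Step 1: degeneracy makes $E_\ell(P)$ large.* Suppose $H+G_P$ is $T$-degenerate. Choose at least $1/(T\epsilon)$ levels $t\in[T+4\ell-2,T+4\ell-1]$, spaced $T\epsilon$ apart, and corresponding points $z_t$.

The function $M$ is $C\sqrt T$-Lipschitz on $\mathbb B_{2\kappa\sqrt T}$, so the $z_t$ are more than $2\epsilon$ apart. With $h_t=e^{-T}\tilde H(z_t)$ we have $|h_t+\Phi_P(z_t)|\le2\epsilon$. By (12), the disjoint $\epsilon$-balls about the points $(z_t,h_t)\in V$ lie in $E_\ell(P)$. Lelong's bound gives

$$\lambda(E_\ell(P))\ge T^{-C}\epsilon^{2d-1}\qquad(\ell=1,\dots,L).\tag{13}$$

*Step 2: anti-concentration.* Fix $\xi_\ell=(z_\ell,h_\ell)$ with $z_\ell=x_\ell+iy_\ell\in\Omega_\ell$. Let $\Xi=\{P\in\Theta:\xi_\ell\in E_\ell(P)\text{ for all }\ell\}$. We claim that

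$$\mathrm{Leb}(\Xi)\le T^C\prod_{\ell=1}^L\frac{\epsilon^{2d}}{(\epsilon+|y_\ell|)^d}.\tag{14}$$

We prove this by constructing many disjoint translates of $\Xi$.

First we separate the points. For $\ell'\ne\ell$ we have $|M(z_\ell)-M(z_{\ell'})|\ge1$. For some index $j'$, the numbers $\omega=q_{j'}(z_\ell)$ and $\omega'=q_{j'}(z_{\ell'})$ therefore have real parts differing by at least $1$. The real polynomials

$$g(X)=(X-\omega)^2(X-\bar\omega)^2,\qquad\tilde g(X)=(X-\omega')^2(X-\bar\omega')^2$$

have resultant of modulus at least $1$. By Cramer's rule, $fg+\tilde f\tilde g=1$ for real polynomials $f,\tilde f$ of degree at most three with coefficients bounded by $T^C$.

The polynomial $(\tilde f\tilde g)\circ q_{j'}$ equals $1$ at $z_\ell$, equals $0$ at $z_{\ell'}$, and has zero gradient at both points. Let $W_\ell$ be the product of these polynomials over $\ell'\ne\ell$. Its degree is at most $14(L-1)$.

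Next, write $y_\ell=|y_\ell|e$ with $e$ a unit vector. For $u_\ell,v_\ell\in B_1$ put $S_\ell=v_\ell e^\top+ev_\ell^\top-(v_\ell\cdot e)ee^\top$, so that $S_\ell e=v_\ell$. Define

$$Q_\ell(z)=u_\ell\cdot(z-x_\ell)+\tfrac12(z-x_\ell)^\top S_\ell(z-x_\ell)+\tfrac12y_\ell^\top S_\ell y_\ell.$$

Then $Q_\ell(z_\ell)=i\,u_\ell\cdot y_\ell$ and $\nabla Q_\ell(z_\ell)=u_\ell+i|y_\ell|v_\ell$.

Choose $j=j(\ell)$ with $\operatorname{Re}q_j(z_\ell)=M(z_\ell)$. Let $\Delta$ be the sum over $\ell$ of the tuples having $W_\ell Q_\ell$ in position $j(\ell)$ and zero elsewhere. It has degree at most $14L$ and coefficients at most $T^C$, and

$$\Phi_\Delta(z_\ell)=e^{q_j(z_\ell)-T}\Big[(I+\Gamma_jy_\ell y_\ell^\top)u_\ell+i\big(|y_\ell|v_\ell-(u_\ell\cdot y_\ell)\Gamma_jx_\ell\big)\Big].$$

The prefactor has modulus at least $1$. Also $\|(I+\Gamma_jy_\ell y_\ell^\top)^{-1}\|\le1+|y_\ell|^2\le CT$, because $0\prec\Gamma_j\prec I$.

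Let $u_\ell$ and $v_\ell$ range over the points in $B_1$ of the lattices $T^{C_3}\epsilon\,\mathbb Z^d$ and $(T^{C_3}\epsilon/|y_\ell|)\,\mathbb Z^d$ respectively, where $C_3=C_2+2$. If $y_\ell=0$, take only $v_\ell=0$. This gives at least

$$T^{-C}\prod_\ell\epsilon^{-d}(1+|y_\ell|/\epsilon)^d$$

choices of $\Delta$.

If $\Xi+\Delta$ meets $\Xi+\Delta'$, then $|\Phi_{\Delta-\Delta'}(z_\ell)|\le2T^{C_2}\epsilon$ for all $\ell$. The real part of the bracket forces $u_\ell=u_\ell'$, and the imaginary part then forces $v_\ell=v_\ell'$. So the translates are disjoint. They lie in a ball of radius $T^C$ in a space of fixed dimension, which proves (14).

*Step 3: conclusion.* If $\Xi$ is non-empty, then (12) gives $|\xi_\ell|\le T^C$ and $|\operatorname{Im}\xi_\ell|\le T^C(\epsilon+|y_\ell|)$. By Fubini's theorem, (14) and (11),

$$\int_\Theta\prod_{\ell=1}^L\lambda(E_\ell(P))\,\mathrm dP\le T^C\epsilon^{2dL}.$$

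By (13) and Markov's inequality, the degenerate $P$ have measure at most $T^C\epsilon^L$. ∎

**Proof of (b).** Admissibility means that the resultant of the leading forms is non-zero. This resultant is a polynomial in $A_1,\dots,A_d$, and it is not identically zero by the example preceding (7). Admissible tuples therefore form an open set of full measure. It suffices to work in a compact box of admissible parameters, with a common $\kappa$.

If the map $G$ in the statement is $T$-degenerate, then for some $j$

$$\text{there is }z\in\mathbb B_{\kappa\sqrt T}\text{ with }\operatorname{Re}q_j(z)=T\text{ and }|G(z)|\le e^{T/2}.\tag{15}$$

This is a closed condition on the parameters. We show that it has measure at most $T^C\epsilon^{1/3}$, after which the Borel–Cantelli lemma finishes the proof.

Fix all the quadratics except $q=q_j$. Apply the graph construction to $H=G-(\nabla q-z)e^q$, which does not depend on $q$ and obeys (4). Let $E(q)$ be the set of $(z,h)$ with $|z|\le2\kappa\sqrt T$ and

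$$|\operatorname{Re}q(z)-T|\le T^{C_2}\epsilon,\qquad\big|\nabla q(z)-z+e^{-i\operatorname{Im}q(z)}h\big|\le T^{C_2}\epsilon.\tag{16}$$

For $C_2$ large, (15) implies that $E(q)$ contains an $\epsilon$-ball centred on $V$. Hence $\lambda(E(q))\ge c\epsilon^{2d}$.

Now fix $\xi=(z,h)$. Parametrise $q$ by $(b_0,A,g)$ with $g=Ax+b$, a change of variables with Jacobian one. Then $\nabla q(z)=g+iAy$ and $\operatorname{Im}q(z)=g\cdot y$. In particular, (16) requires $|\xi|\le T^C$ and $|\operatorname{Im}\xi|\le T^C(\epsilon+|y|)$. It also imposes three constraints on the parameters.

1. Given $(A,g)$, the first inequality confines $b_0$ to an interval of length $T^C\epsilon$.
2. Given $g$, the imaginary part of the second inequality confines $Ay$ to a ball of radius $T^C\epsilon$. The matrices $A$ in our box that satisfy this have measure at most $T^C\epsilon^d(\epsilon+|y|)^{-d}$.
3. The real part reads $|g-x+\operatorname{Re}(e^{-ig\cdot y}h)|\le T^C\epsilon$. This confines $g$ to a set of measure at most $T^C\epsilon^{d-2/3}$.

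To verify the third claim, write $y=\omega e$ with $|e|=1$ and $\omega\ge0$, and put $u=g\cdot e$. Given $u$, the other $d-1$ coordinates of $g$ are determined within $T^C\epsilon$. The coordinate $u$ satisfies $|\psi(u)|\le T^C\epsilon$, where

$$\psi(u)=u-u_0+r\cos(\omega u-\varphi),\qquad0\le r,\omega\le T^C.$$

All solutions lie in an interval of length $T^C$. If $r\omega\le\frac12$, then $\psi'\ge\frac12$ and the solutions have measure at most $T^C\epsilon$.

Otherwise $\omega\ge T^{-C}$. The condition $|\psi'|\le\epsilon^{2/3}$ then confines $\sin(\omega u-\varphi)$ to an interval of length $4\epsilon^{2/3}$, so it holds on a set of measure at most $T^C\epsilon^{1/3}$. The complement consists of at most $T^C$ intervals on which $|\psi'|>\epsilon^{2/3}$. On each of these the solutions have measure at most $T^C\epsilon^{1/3}$. This proves the third claim.

Multiplying the three bounds,

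$$\mathrm{Leb}\{q:\xi\in E(q)\}\le T^C\epsilon^{2d+1/3}(\epsilon+|\operatorname{Im}\xi|)^{-d}.$$

By Fubini's theorem and (11), $\int\lambda(E(q))\,\mathrm dq\le T^C\epsilon^{2d+1/3}$. Markov's inequality bounds the measure of (15) by $T^C\epsilon^{1/3}$, as required. ∎

### A.3 Proof of Proposition 3.3

**(a)** Let $|x_i|=3r\ge R_n$. Let $\Pi_r$ be the projection onto $B_r$, and put $v_j=x_j-\Pi_r(x_j)$. Symmetrising the identity $\sum_jv_j\cdot\nabla w(x_j)=0$ and using (3) gives

$$\frac1{2n^2}\sum_{j,l}(v_j-v_l)\cdot(x_j-x_l)\,k(x_j,x_l)=-\frac1n\sum_jv_j\cdot\nabla k\mu(x_j)\le Ce^{-ar^2}.$$

Every term on the left is non-negative, since $\Pi_r$ is $1$-Lipschitz.

Suppose $\delta=|x_j-x_i|\le r$. Both points then have norm at least $2r$, where $\Pi_r=\frac12\Pi_{2r}$. Hence $(v_j-v_i)\cdot(x_j-x_i)\ge\delta^2/2$. If the constant in $R_n$ is large, it follows that

$$\delta^2e^{-\delta^2/2}\le Cn^2e^{-ar^2}\le\tfrac1{16}e^{-ar^2/2}.$$

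So every particle is either within $\frac14$ of $x_i$ or at distance at least $\sqrt a\,r$ from it.

Consider $\nabla^2w$ on the closed ball of radius $\frac14$ about $x_i$. Each near particle, including $x_i$ itself, contributes at most $-\frac1{2n}I$. The far particles and the target together contribute at most $Ce^{-ar^2/8}<\frac1{2n}$ in norm. Thus $w$ is strictly concave on this ball and has at most one critical point there. All near particles therefore coincide with $x_i$.

This proves the separation with $\theta=\sqrt a/3$. The count in an annulus follows by comparing volumes.

**(b)** Let $w_i=w-\frac1nk(x_i,\cdot)$. As a function of the position $x$ of the $i$th particle, $\mathrm{MMD}^2$ equals $\frac2nw_i(x)$ plus a constant. We have $w_i\ge-k\mu$ and $\int w_i\,\mathrm dx=-(2\pi)^{d/2}/n$.

By (3), we may enlarge the constant in $R_n$ so that, with $B=B_{R_n}$,

$$\int_{B^c}k\mu\le\frac1n,\qquad k\mu\le\frac1{2n\operatorname{vol}B}\ \text{ on }B^c.$$

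The average of $w_i$ over $B$ is then at most $-1/(n\operatorname{vol}B)$, while $w_i\ge-1/(2n\operatorname{vol}B)$ outside $B$. This gives the stated decrease. Existence of minimisers follows by compactness. ∎

### A.4 Proof of Proposition 4.1

Let $D=\lceil dm^{1/d}\rceil$, so that $\binom{D+d}d>m$. Some non-zero real polynomial $Q$ of degree at most $D$ vanishes at all the atoms. Normalise it in $L^2(\mathcal N(0,\tau^2I))$, where $\tau^{-2}=2a_2+1$, and let $f=Q^2e^{-|x|^2/2}$. Then $\int f\,\mathrm d\nu=0$, while $\int f\,\mathrm d\mu\ge c$ by Assumption 2.

The functions $x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$, with $\alpha\in\mathbb N_0^d$, form an orthonormal basis of $\mathcal H$. Therefore

$$\|f\|_{\mathcal H}^2=\pi^{-d}\int_{\mathbb C^d}|Q(z)|^4e^{-|z|^2}.$$

The Hermite polynomials satisfy $\mathrm{He}_j(z)=\mathbb E(z+iX)^j$ with $X$ standard normal. For $u\ge0$ we have $u^j/\sqrt{j!}\le\vartheta^{-j/2}e^{\vartheta u^2/2}$. Hence, for $0<\vartheta\le\frac14$,

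$$|\mathrm{He}_j(z)|/\sqrt{j!}\le\sqrt2\,\vartheta^{-j/2}e^{\vartheta|z|^2}.$$

Expand $Q$ in orthonormal Hermite polynomials of $z/\tau$ and take $\vartheta=\tau^2/8$. This gives $|Q(z)|\le C^De^{|z|^2/8}$, so $\|f\|_{\mathcal H}\le C^D$. Thus $\mathrm{MMD}(\mu,\nu)\ge cC^{-D}$. ∎

### A.5 Proof of Theorem 4.3

We use three facts about a non-zero real polynomial $Q$ of degree at most $D$, where $D\ge1$.

- $\max_{\mathbb B_1}|Q|\le C_d^D\max_{B_1}|Q|$. This is Bernstein's growth inequality, applied in each coordinate of a cube inscribed in $B_1$.
- For measurable $E\subset B_1$ of positive volume, $\max_{B_1}|Q|\le(4d\operatorname{vol}B_1/\operatorname{vol}E)^D\sup_E|Q|$ (Brudnyi and Ganzburg, 1973).
- For $h\le1/D$, the points of $B_1$ within distance $h$ of the real zero set of $Q$ have volume at most $C_dDh$ (Wongkew, 1993).

*Step 1: the witness is not too small.* We show that, for any $n$ particles, $|\nabla w|\ge n^{-C}$ somewhere in a ball $B_{R'}$ with $R'=C\sqrt{\log n}$.

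By Assumption 2, $k\mu(x)\ge ce^{-a_3|x|^2/2}$, where $a_3=2a_2/(1+2a_2)<1$. Fix $\Lambda\ge2$ with $(1-1/\Lambda)^2>a_3$. By (3), choose $R=C\sqrt{\log n}$ such that $k\mu(x)\le\frac1{2n}$ for $|x|\ge R$. There are two cases.

- If some particle satisfies $R\le|x_i|\le2\Lambda R$, then $w(x_i)\ge\frac1{2n}$.
- Otherwise, for $|x|=\Lambda R$ and large $n$, we have $k\mu_n(x)\le e^{-(\Lambda-1)^2R^2/2}\le\frac12k\mu(x)$.

In both cases $|w|\ge\eta:=n^{-C}$ somewhere in $B_{2\Lambda R}$.

Choose $R'=C\sqrt{\log n}\ge2\Lambda R$ so that both the supremum and the integral of $k\mu$ over $\{|x|\ge R'\}$ are less than $\eta/2$. Since $w\ge-k\mu$, we cannot have $w\le-\eta/2$ throughout $B_{R'}$. Since also $\int w\,\mathrm dx=0$, we cannot have $w\ge\eta/2$ throughout $B_{R'}$. So $|w|<\eta/2$ somewhere in $B_{R'}$, and hence $|\nabla w|\ge\eta/(4R')$ somewhere in $B_{R'}$.

*Step 2: reduction to a polynomial.* By Step 1 and (4), $F_{\mu_n-\mu}$ has a component $g$ whose maximum modulus $K(r)=\max_{\mathbb B_r}|g|$ satisfies $K(R')\ge n^{-C}$ and $K(eR')\le n^C$. By Hadamard's three-circles theorem, $\log K$ is convex in $\log r$. With $N=\lceil C\log n\rceil$, this gives

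$$K(r)\le r^NK(1)\qquad(1\le r\le R').$$

In particular, $K(1)\ge n^{-C\log\log n}$.

Let $\lambda\ge2$ be a constant to be chosen, and take $n$ so large that $\lambda\le R'$. Let $Q$ be the Taylor polynomial of $g$ of degree $2N$, which has real coefficients. Then

$$|g-Q|\le\delta:=\lambda^{-N}K(1)\ \text{ on }\mathbb B_1,\qquad\max_{\mathbb B_1}|Q|\ge K(1)/2.$$

*Step 3: gaps.* Let $E=\{x\in B_1:|Q(x)|\le2\delta\}$. The first two facts give $\operatorname{vol}E\le C_d\lambda^{-1/2}\operatorname{vol}B_1$. Fix $\lambda=\lambda(d)$ so that this is at most $\frac14\operatorname{vol}B_1$.

Apply the third fact to the non-zero polynomial $Q^2-4\delta^2$, with $h=c/N$ and $c$ small. It follows that the set

$$S=\{x\in B_{1-h}:\ |Q|>2\delta\text{ on }x+B_h\}$$

has volume at least $\frac12\operatorname{vol}B_1$.

Let $f$ be the convolution of $\mathbf 1_S$ with a standard mollifier supported in $B_h$. Then $0\le f\le1$ and $\|f\|_{C^r}\le C_rh^{-r}$, and $\int f\,\mathrm d\mu\ge c$ by Assumption 2. The support of $f$ lies in $B_1\cap\{|g|\ge\delta\}$, where $|\nabla w|\ge\delta/2$. Therefore

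$$\int f\,\mathrm d\mu_n\le\frac2\delta\cdot\frac1n\sum_i|\nabla w(x_i)|.$$

Since $\delta\ge n^{-C\log\log n}$, the right-hand side is at most $c/2$ once the constant in (8) is large enough. This gives the required $f$. It is $C\log n$-Lipschitz, so $W_1(\mu,\mu_n)\ge c/\log n$. ∎
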